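# Weakly Labeled SVMs with Logarithmically Many Label Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** WellSVM (Li, Tsang, Kwok and Zhou, 2013) is a convex relaxation for large-margin learning from weakly labeled data. It is at least as tight as semidefinite programming (SDP) relaxations, and it is solved by generating label vectors. The original bound on the number of these vectors is polynomial in the sample size $N$ and in the inverse of the smallest kernel eigenvalue. We show that a stabilized label generation method reaches relative accuracy $\epsilon$ in $O(\epsilon^{-2}\log N)$ rounds, for every kernel and every regularization parameter. The result covers (i) semi-supervised learning with a fixed class ratio; (ii) multi-instance learning with bounded bags; and (iii) clustering. We also prove that $\Omega(\epsilon^{-2}\log N)$ label vectors are necessary for any method. Finally, we make the comparison with SDP exact: for clustering with imbalance parameter $1\le\beta\le N/10$, the largest possible ratio between the two relaxations is $N/\beta$.

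## 1. Introduction

In many learning problems the training labels must be inferred together with the classifier. Three cases are standard.

- *Some labels are given.* In semi-supervised learning, the others are subject to a prescribed class ratio.
- *Labels are given for groups.* In multi-instance learning, a key instance must be selected from each positive bag.
- *No label is given.* In maximum margin clustering, only a balance constraint is imposed.

Each case leads to a mixed-integer program. Li et al. (2013) relaxed all three by one minimax exchange and called the result WellSVM. Their Theorem 1 states that WellSVM is at least as tight as earlier SDP relaxations, but does not measure the difference. Their Theorem 2 bounds the progress of a cutting plane method. The resulting iteration bound is polynomial in $N$, and it is infinite when the kernel matrix is singular.

We sharpen both theorems. Our main result replaces the polynomial iteration bound by a logarithmic one that does not depend on the kernel. It uses the same kind of label generator, which may return any sufficiently violated label vector. The idea is to measure progress in a seminorm defined by the label set. Up to a constant, this seminorm has a semidefinite description, from which we build a regularizer that is strongly convex with modulus $\Omega(1/\log N)$.

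Section 2 reviews the problem and earlier work. Section 3 gives the theorems and the algorithm, Section 4 treats the three tasks, and Section 5 concludes. The two longer proofs are in the appendices.

We write $'$ for transposition, $\odot$ for the entrywise product and $\|\cdot\|$ for the Euclidean norm. A vector is *zero-sum* if its entries add to zero. A *density matrix* is a positive semidefinite (psd) matrix of trace one. Throughout, $N\ge2$ and $L=\log_2(2N)$.

## 2. Large-Margin Learning with Weak Labels

Let $x_1,\dots,x_N$ be the feature vectors, which we may take to be finite-dimensional. Let $K$ be their Gram matrix and $\upsilon=\max_iK_{ii}$. Let $\mathcal B$ be the set of admissible label vectors. The SVM without offset has the dual objective

$$G(\alpha,y)=\mathbf 1'\alpha-\tfrac12\|A_y\alpha\|^2,\qquad A_y\alpha=\sum_iy_i\alpha_ix_i,\qquad \alpha\in\mathcal A=\prod_i[0,C_i],$$

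where $C_i>0$. We use the notation $A_y$ for real vectors $y$ too. In multi-instance learning the linear map $A_y$ takes a different form, given in Section 4.2.

For a working set $\mathcal C\subseteq\mathcal B$, put

$$h_{\mathcal C}(\alpha)=\max_{y\in\mathcal C}\|A_y\alpha\|,\qquad p(\mathcal C)=\max_{\alpha\in\mathcal A}\ \mathbf 1'\alpha-\tfrac12h_{\mathcal C}(\alpha)^2 .$$

Write $h=h_{\mathcal B}$, a seminorm on $\mathbb R^N$. The value of WellSVM is $p^*=p(\mathcal B)>0$. The number $p(\mathcal C)\ge p^*$ is the value of the multiple kernel learning problem on $\mathcal C$, whose solution supplies the classifier.

A *label generator* receives $\alpha$ and a threshold. It returns some $y\in\mathcal B$ for which $G(\alpha,y)$ is at most the threshold, or correctly reports that there is none.

In clustering, $\mathcal B=\{y\in\{\pm1\}^N:|\mathbf 1'y|\le\beta\}$. We take $\beta\in[0,N]$ to be an integer with the parity of $N$. Then $\operatorname{conv}\mathcal B=\{y\in[-1,1]^N:|\mathbf 1'y|\le\beta\}$.

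### 2.1 State-of-the-Art Guarantees

Existing bounds on the number of generated labels fall into three groups.

The first group relies on Euclidean curvature. For absolute tolerance $\delta$, Li et al. (2013) guarantee a gain per iteration of order $\lambda_{\min}(K)\delta^2/(N(1+C\upsilon N)^2)$. With most violated labels, analyses of bundle and Frank–Wolfe methods give rates of order $1/\delta$ (Teo et al., 2010; Jaggi, 2013) and even linear rates (Lacoste-Julien and Jaggi, 2015). Their constants depend on conditioning, and in the last case also on the geometry of the polytope.

The second group uses volume. These methods depend only logarithmically on the accuracy, but their bounds are at least linear in $N$ (Vaidya, 1996).

The third group uses entropy, as in totally corrective boosting (Warmuth et al., 2006). For the hard-margin problem this gives $O(\upsilon p^*\epsilon^{-2}\log N)$ rounds at relative accuracy $\epsilon$. The factor $\upsilon p^*$ is unbounded, and it equals $N/2$ already for $K=I$.

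To our knowledge, no worst-case bound sublinear in $N$ was available, even for constant $\epsilon$. Klein and Young (2015) proved lower bounds of order $\epsilon^{-2}\log N$ for column generation in linear packing and covering. These inspired our lower bound, but they do not apply directly, because here each label vector comes with a freely chosen hyperplane.

On tightness, Karnin et al. (2012) exhibited a gap between an SDP and the integer problem, and Piccialli et al. (2023) developed stronger SDP bounds for semi-supervised SVMs. We know of no earlier quantitative comparison of WellSVM with the SDP.

## 3. Stabilized WellSVM

### 3.1 Seminorms for the Dual

For vectors $z_1,\dots,z_n$, define $\|z\|_{\rm sdp}=\max_{\|W\|_F\le1}\sum_i\|Wz_i\|$, where $W$ has any number of rows. For $\alpha\in\mathbb R^n$, put

$$s(\alpha)=\sum_i\alpha_ix_i,\qquad c(\alpha)=\big\|(\alpha_ix_i-s(\alpha)/n)_{i\le n}\big\|_{\rm sdp}.$$

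The next lemma is the little Grothendieck inequality (see Nesterov, 1998) in the form we need.

**Lemma 1.** *If $M\succeq0$ and all $M_{ii}\le1$, then $\sum_{i,j}M_{ij}z_i'z_j\le\|z\|_{\rm sdp}^2$. Moreover,*

$$\frac{c(\alpha)}{\sqrt{2\pi}}\le\max\{\|A_\zeta\alpha\|:\ \mathbf 1'\zeta=0,\ \|\zeta\|_\infty\le1\}\le c(\alpha).\tag{1}$$

**Proof.** We have $\|z\|_{\rm sdp}=\max_{\|u_i\|\le1}\|\sum_iu_iz_i'\|_F$, which gives the first claim. Now let $z_i=\alpha_ix_i-s(\alpha)/n$. Taking $M=\zeta\zeta'$ gives the upper bound in (1).

For a standard Gaussian vector $g$ and $\|W\|_F\le1$,

$$\sqrt{2/\pi}\sum_i\|Wz_i\|=\mathbb E\sum_i|g'Wz_i|\le\mathbb E\|W'g\|\max_{\sigma\in\{\pm1\}^n}\Big\|\sum_i\sigma_iz_i\Big\|,$$

and $\mathbb E\|W'g\|\le1$. Take $\zeta=(\sigma-\bar\sigma\mathbf 1)/2$, where $\sigma$ is a maximizer and $\bar\sigma$ is its mean. ∎

Call a function $\psi:\mathbb R^n\to[0,\infty)$ *regular* if, for all $a,\tilde a$ and $t\in[0,1]$,

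$$\psi((1-t)a+t\tilde a)\le(1-t)\psi(a)+t\psi(\tilde a)-\frac{t(1-t)}{2L}\psi(\tilde a-a).$$

Psd quadratic forms are regular. Sums and compositions with linear maps preserve regularity.

**Assumption 1.** *There is $\kappa\ge1$ with the following properties.*

*(a) Some regular $\psi$ satisfies $h^2\le\psi\le\kappa h^2$.*

*(b) For every nonempty compact convex $S\subset\mathbb R^N_+$ and every $\tau\in(0,1/2]$, there is a completion $\mathcal C'\subseteq\mathcal B$ of size at most $\kappa\log_2(2N/\tau)$ such that*

$$\min_Sh\le\kappa\,h_{\mathcal C'}(\alpha)+\tau\sqrt\upsilon\,\mathbf 1'\alpha\qquad\text{for all }\alpha\in S.\tag{2}$$

We say that completion is *exact* if (2) can be achieved with $\tau=0$ and $|\mathcal C'|\le\kappa L$. Section 4 proves Assumption 1 for all three tasks, with $\kappa$ independent of $N$, the kernel and the $C_i$.

### 3.2 How Much Tighter than the SDP Relaxation?

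The clustering relaxation of Xu et al. (2005), as stated by Li et al. (2013), is

$$p_{\rm SDP}=\min_M\max_{\alpha\in\mathcal A}\ \mathbf 1'\alpha-\tfrac12\alpha'(K\odot M)\alpha .$$

Here $M\succeq0$ has unit diagonal, $\|M\mathbf 1\|_\infty\le\beta$, $M_{ik}\ge M_{ij}+M_{jk}-1$ and $M_{jk}\ge-M_{ij}-M_{ik}-1$.

**Theorem 1.** *Let $\Gamma=2\pi$ if $\beta=0$, and $\Gamma=\max\{N/\beta,(\sqrt{2\pi}+2\sqrt{\beta/N})^2\}$ otherwise. Then*

$$p_{\rm SDP}\le p^*\le\Gamma\,p_{\rm SDP}.$$

*For $1\le\beta\le N/10$, the maximum of $p^*/p_{\rm SDP}$ over all kernels and regularization parameters is exactly $N/\beta$.*

**Proof.** The first inequality is Theorem 1 of Li et al. (2013). For the second, it suffices to show that $\alpha'(K\odot M)\alpha\le\Gamma h(\alpha)^2$ for every feasible $M$. Indeed, if $\alpha^*$ solves WellSVM, then $\alpha^*/\Gamma$ has SDP objective at least $p^*/\Gamma$.

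Put $b=\beta/N$ and $m=M\mathbf 1/N$. Then $|m_i|\le b$, and the mean $\bar m$ lies in $[0,b]$. Let $s=s(\alpha)$ and $q=A_{m-\bar m\mathbf 1}\alpha$. Expanding each $\alpha_ix_i$ around $s/N$ and using Lemma 1 gives

$$\alpha'(K\odot M)\alpha\le c(\alpha)^2+2q's+b\|s\|^2 .$$

If $\beta=0$, then $q=0$ and (1) finishes the argument. Otherwise the right side is at most $c(\alpha)^2+\|bs+q\|^2/b$.

Let $t=(\Gamma b)^{-1/2}$. The definition of $\Gamma$ gives $t\le1$ and $1-2tb\ge\sqrt{2\pi/\Gamma}$. Let $\zeta$ be a maximizer in (1). Both vectors

$$t(b\mathbf 1+m-\bar m\mathbf 1)\pm(1-2tb)\zeta$$

lie in $[-1,1]^N$ and have sum $t\beta$, so they belong to $\operatorname{conv}\mathcal B$. By the parallelogram law,

$$h(\alpha)^2\ge t^2\|bs+q\|^2+(1-2tb)^2\frac{c(\alpha)^2}{2\pi}\ge\frac{\|bs+q\|^2/b+c(\alpha)^2}{\Gamma}.$$

This proves the upper bound. For $0<b\le1/10$ we have $\Gamma=N/\beta$.

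For equality, take $K=\mathbf 1\mathbf 1'$ and $C_i=N/\beta^2$. The choice $\alpha=(N/\beta^2)\mathbf 1$ shows that $p^*\ge N^2/(2\beta^2)$. The matrix $M=(1-\lambda)I+\lambda\mathbf 1\mathbf 1'$ with $\lambda=(\beta-1)/(N-1)$ is feasible and satisfies $M\mathbf 1=\beta\mathbf 1$. Its inner maximum is attained at $\mathbf 1/\beta$, so $p_{\rm SDP}\le N/(2\beta)$. ∎

### 3.3 Cutting Plane Algorithm by Stabilized Label Generation

For a level $\theta>0$, define $\Psi(\alpha,r)=\psi(\alpha)+r^2$ and the compact convex set

$$\mathcal S(\mathcal C,\theta)=\{(\alpha,r):\ \alpha\in\mathcal A,\ \ h_{\mathcal C}(\alpha)\le r,\ \ \theta+r^2/2\le\mathbf 1'\alpha\le2\theta\}.$$

Each round queries the point of this set with the smallest $\Psi$. This scheme comes from level methods (Lemaréchal et al., 1995; Ben-Tal and Nemirovski, 2005) and totally corrective boosting. What is new is the regularizer and the completion step.

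**Algorithm 1.** The input is $\epsilon\in(0,1]$.

1. Let $\bar\alpha$ maximize $\mathbf 1'\alpha-\psi(\alpha)/2$ over $\mathcal A$, and let $\underline p$ be the maximum. Set $\overline p=3\kappa\underline p$. Let $\mathcal C$ contain any one label vector.
2. While $\overline p>(1+\epsilon)\underline p$, perform a *round*. Set $\delta=(\overline p-\underline p)/3$ and $\theta=\underline p+2\delta$, and let $(\alpha,r)$ minimize $\Psi$ over $\mathcal S(\mathcal C,\theta)$.
   - If the set is empty or the minimum exceeds $8\kappa^3\theta$, set $\overline p\leftarrow\theta$.
   - Otherwise, if the generator returns $y$ with $G(\alpha,y)\le\theta-\delta$, add $y$ to $\mathcal C$.
   - Otherwise, set $\underline p\leftarrow\theta-\delta$ and $\bar\alpha\leftarrow\alpha$.
3. If $\mathcal S(\mathcal C,\overline p)$ is nonempty, add to $\mathcal C$ a completion for its projection onto $\alpha$. Use an exact completion if available, and $\tau=1/(2+2\sqrt{\upsilon\overline p})$ otherwise.
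4. Output $\bar\alpha$ and $\mathcal C$.

### 3.4 Computational Complexity

**Theorem 2.** *Under Assumption 1, Algorithm 1 stops after $O(\kappa^3(\epsilon^{-2}+\log\kappa)\log N)$ rounds, and its output satisfies*

$$\min_{y\in\mathcal B}G(\bar\alpha,y)\le p^*\le p(\mathcal C)\le(1+\epsilon)\min_{y\in\mathcal B}G(\bar\alpha,y).$$

*Step 3 adds $O(\kappa\log(N(2+\upsilon p^*)))$ label vectors, and $O(\kappa\log N)$ if completion is exact.*

Appendix A contains the proof. Propositions 1–3 below give the following consequence.

**Corollary 1.** *For all three tasks, every psd kernel and all $C_i>0$, Algorithm 1 uses $O(\epsilon^{-2}\log N)$ rounds. The final working set has size*

- *$O(\epsilon^{-2}\log N)$ for multi-instance learning and for clustering with $\beta\ge1$;*
- *$O(\epsilon^{-2}\log N+\log(2+\upsilon p^*))$ for semi-supervised learning and for clustering with $\beta=0$.*

*The constants are absolute for clustering. For the other two tasks they are polynomial in the largest bag size or in the inverse minority fraction.*

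Since $p^*\le\sum_iC_i$, the extra logarithm is absorbed whenever $\upsilon\max_iC_i\le N^{O(1)}$. The size of the working set is then optimal.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large even $N$, every $\epsilon\in[N^{-1/40},10^{-3}]$ and every $\beta$, there is a clustering instance with $C_i=1$ and $\upsilon\le N$ on which*

$$p(\mathcal C)\le(1+\epsilon)p^*\quad\Longrightarrow\quad|\mathcal C|\ge c_0\,\epsilon^{-2}\log N.$$

*The same holds for semi-supervised learning with equal classes and for multi-instance learning with bags of size two.*

Appendix B contains the proof. Some lower limit on $\epsilon$ is unavoidable, since by Helly's theorem $N+1$ label vectors always attain $p^*$.

Like the bound of Li et al. (2013), Theorem 2 counts rounds and assumes that the subproblems are solved exactly. Label generation itself remains a nonconvex problem. The other steps use convex programs of polynomial size and random sampling. Our master problem contains a linear matrix inequality, so a round costs more than training an SVM.

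## 4. Three Weak-Label Learning Tasks

Two lemmas supply the regularizers. The first is an explicit finite-dimensional relative of the renormings of 2-concave Banach lattices (see Lindenstrauss and Tzafriri, 1979). Its exponent follows the familiar replacement of $\ell_1$ by $\ell_{1+1/\log N}$ in mirror descent.

**Lemma 2.** *Let $Q_1,\dots,Q_n$ be psd matrices, $n\le N$, and let*

$$\ell(\alpha)=\max_\Sigma\sum_i|\alpha_i|\sqrt{\operatorname{tr}(Q_i\Sigma)},$$

*where $\Sigma$ ranges over density matrices. There is a regular $\varphi$ with $\ell^2\le\varphi\le4\ell^2$.*

**Proof.** Discard the indices with $Q_i=0$, and rescale coordinates so that each $Q_i$ has operator norm one. The convex set $P=\{\lambda>0:\sum_i\lambda_iQ_i\preceq I\}$ lies in $(0,1]^n$ and contains $\mathbf 1/N$. Slater's condition holds, so Lagrange duality gives

$$\inf_{\lambda\in P}\sum_i\frac{\alpha_i^2}{\lambda_i}=\sup_{Z\succeq0}\Big(2\sum_i|\alpha_i|\sqrt{\operatorname{tr}(Q_iZ)}-\operatorname{tr}Z\Big)=\ell(\alpha)^2 .$$

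With $q=1-1/L$, define

$$\varphi(\alpha)=4\inf_{\lambda\in P}\sum_i\alpha_i^2\lambda_i^{-q}.$$

Since $\lambda_i\le1$, we have $\varphi\le4\ell^2$. For $\lambda\in P$, the point $\tilde\lambda=(\lambda+\mathbf 1/N)/2$ is in $P$, and $\lambda_i^q\le N^{1/L}\max\{\lambda_i,1/N\}\le4\tilde\lambda_i$. Hence $\varphi\ge\ell^2$.

The second derivative of $a^2\lambda^{-q}$ in the direction $(\dot a,\dot\lambda)$, with $z=a\dot\lambda/\lambda$, is

$$\lambda^{-q}\big(2\dot a^2-4q\dot az+q(q+1)z^2\big)\ge\frac{2(1-q)}{1+q}\lambda^{-q}\dot a^2\ge\frac{\lambda^{-q}\dot a^2}{L}.$$

Consider any segment from $(\alpha^0,\lambda^0)$ to $(\alpha^1,\lambda^1)$ in $\mathbb R^n\times P$, parametrized by $[0,1]$. Along it, $4\sum_i\alpha_i^2\lambda_i^{-q}$ has second derivative at least $\varphi(\alpha^1-\alpha^0)/L$. Integrating and taking infima over $\lambda^0,\lambda^1$ proves regularity. ∎

A balance constraint leads to the seminorm $c$, which can vanish where $\ell$ is large. The next proof shows that this cancellation is confined to one direction.

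**Lemma 3.** *For $n\le N$, there is a regular $\psi_0$ with $c^2\le\psi_0\le10^4c^2$.*

**Proof.** We may assume that some $x_i\ne0$. Take $Q_i=x_ix_i'$ in Lemma 2, so that $\ell(\alpha)=\|(\alpha_ix_i)_i\|_{\rm sdp}$. The triangle inequality gives $\ell\le c+\|s\|$ and $c\le\ell+\|s\|\le2\ell$.

Let the density matrix $\Sigma$ maximize $\sum_{x_i\ne0}\log(x_i'\Sigma x_i)$. This objective is known from quantum state estimation (Hradil, 1997). Put $W=\Sigma^{1/2}$. For a unit vector $u$, let $b_i=|u'x_i|/\|Wx_i\|$, with $b_i=0$ if $x_i=0$. Optimality in the direction $uu'-\Sigma$ gives $\sum_ib_i^2\le n$, and hence $\sum_ib_i\le n$.

Let $v$ be a top eigenvector of $\Sigma$, and put $f(\alpha)=v's(\alpha)$. We claim that

$$f(\alpha)=0\quad\Longrightarrow\quad\ell(\alpha)\le11\,c(\alpha).\tag{3}$$

This is clear if $s(\alpha)=0$. Otherwise scale $\alpha$ so that $s(\alpha)=nu$ for a unit vector $u\perp v$. Then $\|Wu\|^2\le1/2$. Write $z_i=\alpha_ix_i$ and $D=c(\alpha)/n$, and let $\mathbb E_i$ denote the average over $i$. By the definition of $c$,

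$$\mathbb E_i|u'z_i-1|\le D,\qquad\mathbb E_i\|Wz_i\|\le2^{-1/2}+D.$$

Using $\sqrt{|t|}\ge1-|t-1|$ and the Cauchy–Schwarz inequality, we get

$$1-D\le\mathbb E_i\sqrt{|u'z_i|}=\mathbb E_i\sqrt{b_i\|Wz_i\|}\le\sqrt{2^{-1/2}+D}.$$

This forces $D>1/10$. Thus $\|s(\alpha)\|\le10c(\alpha)$, and (3) follows.

If $f\equiv0$, put $\alpha^0=0$. Otherwise let $\alpha^0$ minimize $c$ subject to $f=1$. Put $\Pi\alpha=\alpha-f(\alpha)\alpha^0$. By minimality, $c(\alpha^0)|f(\alpha)|\le c(\alpha)$. Hence $c(\Pi\alpha)\le2c(\alpha)$, and (3) gives $\ell(\Pi\alpha)\le22c(\alpha)$. Conversely, $c(\alpha)\le2\ell(\Pi\alpha)+c(\alpha^0)|f(\alpha)|$. Therefore

$$\psi_0(\alpha)=5\varphi(\Pi\alpha)+5c(\alpha^0)^2f(\alpha)^2$$

has the required properties. ∎

### 4.1 Semi-Supervised Learning

Here $\mathcal B$ fixes the labels outside a set $\mathcal U$ of size $n$. Exactly $\rho n$ labels in $\mathcal U$ belong to the minority class, where $0<\rho\le1/2$. In this subsection $c$ is formed from the indices in $\mathcal U$, and zero-sum vectors are supported on $\mathcal U$.

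**Proposition 1.** *Assumption 1 holds with $\kappa=O(\rho^{-2})$.*

**Proof.** Let $\mathcal D$ be the set of zero-sum vectors in $\{0,\pm1\}^{\mathcal U}$ with at most $\rho n$ entries equal to $1$. These are the vectors $(y-\tilde y)/2$ with $y,\tilde y\in\mathcal B$. To *include* $\xi\in\mathcal D$ in $\mathcal C'$ means to add such a pair, after which $\|A_\xi\alpha\|\le h_{\mathcal C'}(\alpha)$.

The entries in $\mathcal U$ of the centroid $\bar y$ of $\mathcal B$ have absolute value $1-2\rho$. So if $\zeta$ is zero-sum and $\|\zeta\|_\infty\le2\rho$, then $\bar y\pm\zeta\in\operatorname{conv}\mathcal B$, and hence $\zeta\in\operatorname{conv}\mathcal D$.

Fix $y^1\in\mathcal B$. Every $y\in\mathcal B$ differs from $y^1$ by a zero-sum vector with entries in $[-2,2]$. Both sides of (1) now give

$$h(\alpha)\le\|A_{y^1}\alpha\|+2c(\alpha)\le O(1/\rho)\,h(\alpha).\tag{4}$$

Thus $\psi(\alpha)=2\|A_{y^1}\alpha\|^2+8\psi_0(\alpha)$ proves part (a). We prove part (b) in four steps.

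*Step 1: linearization.* The seminorm $c$ is the maximum of the functionals $\alpha\mapsto\sum_i\alpha_i(u_i-\bar u)'Wx_i$, where $\|u_i\|\le1$, $\bar u$ is the mean of the $u_i$, and $\|W\|_F\le1$. These functionals depend linearly on the joint Gram matrix of the $u_i$ and the columns of $W$, so they form a compact convex set.

By (4) and the minimax theorem, after renaming $u_i-\bar u$ as $u_i$,

$$\min_Sh\le\|A_{y^1}\alpha\|+2\sum_{i\in\mathcal U}\alpha_iu_i'v_i\qquad\text{for all }\alpha\in S,\tag{5}$$

where $v_i=Wx_i$, $\|W\|_F\le1$, $\|u_i\|\le2$ and $\sum_iu_i=0$.

*Step 2: centering.* We find vectors $e,a,\hat d_i$ with $\|e\|\le1$, $\|a\|\le2$ and $\|\hat d_i\|\le1$ such that $d_i=v_i-(e'v_i)a$ satisfies

$$\hat d_i'd_i=\|d_i\|,\qquad\|\mathbb E_i\hat d_i\|\le0.9.\tag{6}$$

Let $\hat v_i=v_i/\|v_i\|$, with $0/0=0$. If $\|\mathbb E_i\hat v_i\|\le0.9$, take $e=a=0$ and $\hat d_i=\hat v_i$.

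Otherwise let $e$ be the unit vector along $\mathbb E_i\hat v_i$. By Markov's inequality, $J=\{i:e'\hat v_i\ge1/2\}$ has at least $0.8n$ elements. Let $a$ minimize $\sum_{i\in J}\|v_i/(e'v_i)-a\|$. These points have norm at most $2$, so we may take $\|a\|\le2$. The optimality condition provides $\hat d_i$ for $i\in J$, with $\|\hat d_i\|\le1$, $\hat d_i'd_i=\|d_i\|$ and $\sum_{i\in J}\hat d_i=0$. For the other indices take $\hat d_i=d_i/\|d_i\|$. The mean then has norm at most $0.2$.

*Step 3: sampling.* Let $g$ be standard Gaussian and put $\sigma_i=\|\hat d_i\|\operatorname{sign}(g'\hat d_i)$, so that $\mathbb E[\sigma_ig]=\sqrt{2/\pi}\,\hat d_i$. Given $g$, draw $\xi\in\mathcal D$ with mean $\rho(\sigma-\bar\sigma\mathbf 1)$. By (6),

$$\mathbb E[\xi_i\,g'd_i]\ge0.1\sqrt{2/\pi}\,\rho\|d_i\|\ge\rho\|d_i\|/13.$$

Since $|\xi_ig'd_i|\le|g'd_i|$, this variable is sub-Gaussian on the scale $\|d_i\|$. Take $k=O(\rho^{-2}L)$ independent copies $(g_t,\xi^t)$. By a union bound and Markov's inequality, with probability at least $1/2$,

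$$\frac1k\sum_t\xi^t_i\,g_t'd_i\ge\frac{\rho\|d_i\|}{20}\ \text{ for all }i,\qquad\frac1k\sum_t\big(\|W'g_t\|+|g_t'a|\big)\le12 .$$

Fix such a sample, and include $y^1$ and all the $\xi^t$ in $\mathcal C'$. Put

$$\tilde u_i=\frac{40}{\rho k}\sum_t\xi_i^tg_t,\qquad\zeta_i=(u_i-\tilde u_i)'a,\qquad\omega=W'e.$$

Then $\zeta$ is zero-sum, $\|\zeta\|_\infty\le4+480/\rho$ and $\|\omega\|\le1$. Also $\tilde u_i'd_i\ge2\|d_i\|\ge u_i'd_i$, which means that $u_i'v_i\le\tilde u_i'v_i+\zeta_i\,\omega'x_i$. Hence, for $\alpha\ge0$,

$$\sum_i\alpha_iu_i'v_i\le\frac{40}{\rho k}\sum_tg_t'WA_{\xi^t}\alpha+\omega'A_\zeta\alpha\le\frac{480}\rho h_{\mathcal C'}(\alpha)+\omega'A_\zeta\alpha.\tag{7}$$

*Step 4: binary expansion.* The entries of a zero-sum vector can be rounded up or down to integers while keeping the sum zero. So a zero-sum $z$ with $\|z\|_\infty\le1$ satisfies $2z=w+\tilde z$, where $w$ and $\tilde z$ are zero-sum, $w$ has integer entries in $[-2,2]$, and $\|\tilde z\|_\infty\le1$. Rounding $w/2$ splits $w$ into two zero-sum $\{0,\pm1\}$-vectors. Each of these is a sum of at most $1/\rho$ elements of $\mathcal D$.

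Iterate this step, starting from $\zeta/\|\zeta\|_\infty$. We obtain $\tilde\zeta$ with $\|\zeta-\tilde\zeta\|_\infty\le\tau/2$. It is a linear combination of $O(\rho^{-1}\log(1/(\rho\tau)))$ elements of $\mathcal D$, with nonnegative coefficients of sum $O(\rho^{-2})$. After including these elements,

$$\omega'A_\zeta\alpha\le O(\rho^{-2})h_{\mathcal C'}(\alpha)+\tfrac\tau2\sqrt\upsilon\,\mathbf 1'\alpha .$$

Together with (5) and (7), this gives (2). ∎

### 4.2 Multi-Instance Learning

There is one dual variable for each positive bag $i$ and one for each negative instance $k$, and $N$ is their total number. A label assignment $y$ selects an instance $x_{i,y(i)}$ from each positive bag, and

$$A_y\alpha=\sum_i\alpha_ix_{i,y(i)}-\sum_k\alpha_kx_k .$$

**Proposition 2.** *If positive bags have at most $m$ instances, Assumption 1 holds with $\kappa=O(m)$ and exact completion.*

**Proof.** Let $y^1$ select the first instance of every bag. Put $d_{ij}=x_{ij}-x_{i1}$, and apply Lemma 2 to $Q_i=\sum_jd_{ij}d_{ij}'$. Then $h(\alpha)\le\|A_{y^1}\alpha\|+\ell(\alpha)$.

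Given $w$, let $y^+$ and $y^-$ maximize and minimize $\alpha_iw'x_{ij}$ within each bag. Then

$$\sum_i|\alpha_i|\max_j|w'd_{ij}|\le w'(A_{y^+}-A_{y^-})\alpha\le2\|w\|\,h_{\{y^+,y^-\}}(\alpha).\tag{8}$$

For a density matrix $\Sigma$, each bag has an index $j$ with $d_{ij}'\Sigma d_{ij}\ge\operatorname{tr}(Q_i\Sigma)/m$. Averaging (8) over $w\sim\mathcal N(0,\Sigma)$ gives $\ell\le\sqrt{2\pi m}\,h$. So $\psi(\alpha)=2\|A_{y^1}\alpha\|^2+2\varphi(\alpha)$ proves part (a).

For part (b), the minimax theorem gives a density matrix $\Sigma$ with

$$\min_Sh\le\|A_{y^1}\alpha\|+\sum_i\alpha_i\sqrt{\operatorname{tr}(Q_i\Sigma)}\qquad\text{for all }\alpha\in S.$$

Draw $O(L)$ vectors $w_t\sim\mathcal N(0,\Sigma)$. With probability at least $1/2$, the average of $\|w_t\|$ is at most $4$ and, for every $i$, the average of $\max_j|w_t'd_{ij}|$ is at least $\frac12\sqrt{\operatorname{tr}(Q_i\Sigma)/m}$.

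For $\alpha\ge0$, the assignments $y^\pm$ can be chosen to depend on $w_t$ only. Let $\mathcal C'$ consist of these assignments and $y^1$. By (8), $\min_Sh\le(1+16\sqrt m)\,h_{\mathcal C'}(\alpha)$ on $S$. ∎

### 4.3 Clustering

**Proposition 3.** *Assumption 1 holds with an absolute constant $\kappa$. Completion is exact if $\beta\ge1$.*

**Proof.** Follow the proof of Proposition 1 with $\mathcal U=\{1,\dots,N\}$ and $\rho=\lfloor N/2\rfloor/N\ge1/3$. The set $\mathcal B$ contains every sign vector with $\rho N$ positive entries, so each element of $\mathcal D$ is still half the difference of two admissible label vectors.

Choose $y^1$ with $\mathbf 1'y^1=\beta$. Every $y\in\mathcal B$ equals $\gamma y^1$ plus a zero-sum vector with entries in $[-2,2]$, for some $|\gamma|\le1$. Thus (4) holds, and the rest of that proof is unchanged.

For $\beta\ge1$ we modify Step 4 so that the error has a favorable sign. Put $\eta_i=\operatorname{sign}(\omega'x_i)/N$ and $\gamma=\mathbf 1'\eta/\beta\in[-1,1]$. Expand the zero-sum vector $\zeta+\eta-\gamma y^1$ to accuracy $1/N$, using $O(L)$ elements of $\mathcal D$, and call the result $\tilde\zeta$. Then $(\tilde\zeta_i+\gamma y^1_i-\zeta_i)\,\omega'x_i\ge0$ for every $i$. Hence, for $\alpha\ge0$,

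$$\omega'A_\zeta\alpha\le\omega'A_{\tilde\zeta+\gamma y^1}\alpha\le O(1)\,h_{\mathcal C'}(\alpha).$$

With (5) and (7), this gives (2) with $\tau=0$. ∎

## 5. Conclusion

In the ranges stated above, the worst-case number of label vectors needed to solve WellSVM to relative accuracy $\epsilon$ is $\Theta(\epsilon^{-2}\log N)$, and stabilized label generation attains it. For clustering with $1\le\beta\le N/10$, the largest advantage of WellSVM over the SDP is exactly $N/\beta$.

The results are theoretical, and we have not optimized the constants. Two questions remain open: whether the same bound can be reached with only SVM subproblems, and whether the term $\log(2+\upsilon p^*)$ is needed under exact balance.

## Appendix A. Proof of Theorem 2

Every point of $\mathcal S(\mathcal C,\theta)$ has $0\le r\le\sqrt{2\theta}$. We first show that

$$p(\mathcal C)\ge\theta\quad\Longrightarrow\quad\mathcal S(\mathcal C,\theta)\neq\emptyset.\tag{9}$$

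Let $\alpha$ attain $p(\mathcal C)$. Let $t\in(0,1]$ be the smallest solution of $t\mathbf 1'\alpha-t^2h_{\mathcal C}(\alpha)^2/2=\theta$. The derivative of the left side is nonnegative there, so $t^2h_{\mathcal C}(\alpha)^2\le t\mathbf 1'\alpha$. Hence $t\mathbf 1'\alpha\le2\theta$, and $(t\alpha,th_{\mathcal C}(\alpha))\in\mathcal S(\mathcal C,\theta)$.

*Gain per round.* A *stage* is a maximal sequence of rounds with the same $\underline p$ and $\overline p$. Suppose that a round adds $y$ at the point $(\alpha,r)$, and that the next round has minimizer $(\alpha^+,r^+)$. The second point is feasible for the first problem. Apply the regularity of $\Psi$ along the segment between them, use the minimality of $(\alpha,r)$, and let $t\to0$. This gives

$$\Psi(\alpha^+,r^+)-\Psi(\alpha,r)\ge\frac{h(\alpha^+-\alpha)^2+(r^+-r)^2}{2L}.$$

From $G(\alpha,y)\le\theta-\delta$ we get $\|A_y\alpha\|^2\ge r^2+2\delta$, whereas $\|A_y\alpha^+\|\le r^+$. Since $r^2\le2\theta$ and $\delta\le\theta$,

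$$h(\alpha^+-\alpha)+|r^+-r|\ge\sqrt{r^2+2\delta}-r\ge\frac{\delta}{2\sqrt\theta}.$$

So $\Psi$ increases by at least $\delta^2/(16L\theta)$. A stage therefore has at most $2+128\kappa^3L(\theta/\delta)^2$ rounds.

*Number of rounds.* Each stage multiplies $\overline p-\underline p$ by $2/3$, and $\underline p$ never decreases. Hence there are $O(\log(3\kappa/\epsilon))$ stages. In the stage that comes $j$ places before the last one,

$$\frac\theta\delta=2+\frac{3\underline p}{\overline p-\underline p}\le2+\frac{3(2/3)^j}\epsilon .$$

Summing over $j$ gives the stated bound.

*Correctness.* We always have $\underline p\le\min_yG(\bar\alpha,y)\le p^*$. Initially this follows from $\psi\ge h^2$, and later from the generator's reports.

If $\alpha^*$ solves WellSVM, then testing $\alpha^*/\kappa$ in step 1 shows that initially $\underline p\ge p^*/\kappa$, and so $\overline p\ge3p^*$. At termination $\overline p\le2\underline p\le2p^*$, so $\overline p$ has been updated at least once.

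Let $\theta$ be the final value of $\overline p$. The working set only grows, so at the start of step 3 we still have $\Psi>8\kappa^3\theta$ on $\mathcal S(\mathcal C,\theta)$. On its projection $S$, therefore,

$$h^2\ge\psi/\kappa>(8\kappa^3-2)\theta/\kappa\ge6\kappa^2\theta .$$

Suppose that some $(\alpha,r)$ remains feasible after the completion is added. Then (2) gives

$$\min_Sh\le\kappa\sqrt{2\theta}+2\tau\sqrt\upsilon\,\theta\le(\sqrt2+1)\kappa\sqrt\theta<\sqrt6\,\kappa\sqrt\theta,$$

a contradiction. By (9), the output satisfies $p(\mathcal C)<\overline p\le(1+\epsilon)\underline p$. The bound on the size of the completion follows from $\overline p\le2p^*$. ∎

## Appendix B. Proof of Theorem 3

We use two standard facts.

- There is a multiset $F_n\subset\{\pm1\}^n$ of size $O(n^4)$ whose uniform distribution has unbiased, 8-wise independent coordinates (Alon et al., 1986). By doubling it, we make it closed under negation.
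- A polynomial $Y$ of degree two in independent signs satisfies $\|Y\|_4\le3\|Y\|_2$ (Bonami's inequality; see O'Donnell, 2014, Chapter 9). This involves only moments of degree at most eight, so it also holds over $F_n$.

*The instance.* Let $k=2\lfloor\frac14\log_2N\rfloor$, $m=\lceil4/\epsilon^2\rceil$ and $d=km$. Divide the $d$ coordinates into $k$ blocks of size $m$. Call $f\in F_m$ *good* if $|\mathbf 1'f|\le4\sqrt m$. Let $R\subset[\frac12,\frac32]^d$ consist of

1. the vector $\mathbf 1$;
2. every vector equal to $3/2$ on half of the blocks and $1/2$ on the others;
3. every vector $\mathbf 1+\frac12(b_1f,\dots,b_kf)$ with $b\in\{\pm1\}^k$ and $f$ good.

Each $r\in R$ has mean entry at least $1-\epsilon$. The data points are $\sigma\odot r$ with $\sigma\in F_d$ and $r\in R$. There are $O(k^42^k\epsilon^{-16})=o(N)$ of them, and we repeat antipodal pairs to reach $N$ points. Also $\upsilon\le9d/4\le N$.

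For each coordinate $j$, the label vector $y^j=(\operatorname{sign}x_{ij})_i$ is balanced. For $\alpha\ge0$, averaging the $j$-th coordinate of $A_{y^j}\alpha$ over $j$ gives $h(\alpha)\ge(1-\epsilon)\mathbf 1'\alpha$. Hence $p^*\le1/(2(1-\epsilon)^2)$.

For semi-supervised learning, replace one padding pair by the points $\pm\mathbf 1$ with given labels $\pm1$. Every $y^j$ stays admissible. For multi-instance learning, use the positive bags $\{x_i,-x_i\}$. The bound on $p^*$ persists in both cases, and the rest of the proof applies to any $\mathcal C\subseteq\{\pm1\}^N$.

*From labels to hyperplanes.* Suppose that $|\mathcal C|=T$ and $p(\mathcal C)\le(1+\epsilon)p^*$, so that $p(\mathcal C)\le(1+4\epsilon)/2$. Let $\gamma$ be the minimum of $h_{\mathcal C}$ over the probability simplex. Then $p(\mathcal C)\ge1-\gamma^2/2$, so $\gamma\ge1-4\epsilon$. By the minimax theorem, there are unit vectors $w_1,\dots,w_T$ and weights $q_t\ge0$ with $\sum_tq_t\le1$ such that

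$$\sum_tq_t|w_t'x|\ge1-4\epsilon\qquad\text{for every data point }x.\tag{10}$$

*The $w_t$ are close to coordinate vectors.* This step is a form of the theorem of Friedgut, Kalai and Naor (2002). Let $w$ be a unit vector, let $j$ maximize $|w_j|$, and put $\nu=1-w_j^2$. Let $Z=\sigma'w$ with $\sigma$ uniform on $F_d$, and let $Y=Z^2-1$. By Hölder's and Bonami's inequalities, and since $\mathbb EZ^4\le3$,

$$\|Y\|_2^2\le\|Y\|_4\,\big\||Z|+1\big\|_4\,\big\||Z|-1\big\|_2\le7\|Y\|_2\,\big\||Z|-1\big\|_2 .$$

Now $\|Y\|_2^2=2(1-\sum_iw_i^4)\ge2\nu$ and $\||Z|-1\|_2^2=2(1-\mathbb E|Z|)$. Therefore $\mathbb E|Z|\le1-\nu/49$.

Let $j(t)$ and $\nu_t$ be these quantities for $w_t$. Averaging (10) over the points with $r=\mathbf 1$ gives $\sum_tq_t\nu_t\le196\epsilon$. For any $r\in R$, since $r_j\ge1/2$,

$$\mathbb E|w'(\sigma\odot r)|\le\sqrt{r_j^2+9\nu/4}\le r_j+9\nu/4 .$$

Define $\mu\in\mathbb R_+^d$ by $\mu_j=\sum_{t:j(t)=j}q_t$. It has at most $T$ nonzero entries, and $\mathbf 1'\mu\le1$. Averaging (10) over $\sigma$ yields

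$$r'\mu\ge1-445\epsilon\qquad\text{for all }r\in R.\tag{11}$$

*The vector $\mu$ cannot be sparse.* Write $\mu^1,\dots,\mu^k$ for its blocks. Apply (11) to the third family with $b_l=-\operatorname{sign}(f'\mu^l)$. This gives $\sum_l|f'\mu^l|\le890\epsilon$ for every good $f$.

For uniform $f\in F_m$, the second and fourth moments give $\mathbb E|f'\mu^l|\ge\|\mu^l\|/\sqrt3$. By Chebyshev's inequality, at most $1/16$ of the vectors $f$ are not good. By Cauchy–Schwarz, they contribute at most $\|\mu^l\|/4$ to this expectation. Hence

$$\sum_l\|\mu^l\|\le3000\,\epsilon .$$

By (11) for the second family, any $k/2$ blocks carry mass at least $1/2-445\epsilon\ge1/20$. Take the $k/2$ blocks with the smallest supports. Each has at most $2T/k$ nonzero entries, so

$$\sum_l\|\mu^l\|\ge\frac1{20}\sqrt{\frac k{2T}}.$$

The last two displays give $T=\Omega(k/\epsilon^2)=\Omega(\epsilon^{-2}\log N)$. ∎
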